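# Gradual Valuation and Acceptability in Acyclic Argumentation: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

An argument can be selected because it belongs to an extension in Dung's sense (it is *accepted*), or because none of its direct attackers has a better value (it is *well-defended*). The main compatibility theorem of Cayrol and Lagasquie-Schiex (2005) states that these selections agree on finite acyclic graphs, for local valuations satisfying a condition $(*)$. We first show that one direction is false as stated. Then, under exactly the original hypotheses, we prove the other direction and identify all the exceptions to the converse, using one short induction. The exceptions are the not-accepted arguments whose best attacker has a value fixed by the function $g$ of the valuation. The original equivalence follows in every instance where it is true. We also give a short proof, with no change of statement, of the companion theorem on valuations with tuples, which concerns graphs made of branches meeting only at their root.

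## 1. Introduction

In the framework of Dung (1995), a debate is reduced to a set of arguments and an attack relation. There are two ways of deciding which arguments to keep:

- *by extensions*: one looks for sets of arguments which resist attacks together, and *accepts* their members;
- *by values*: one computes a value for each argument, and keeps the *well-defended* arguments, those which no direct attacker surpasses.

Cayrol and Lagasquie-Schiex (2005) introduced well-defended arguments and asked when the two methods agree. Their main answer (their Theorem 2) concerns *local* valuations, a family which includes those of Jakobovits and Vermeir (1999) and of Besnard and Hunter (2001). In such a valuation, a function $h$ aggregates the values of the direct attackers, and a non-increasing function $g$ is applied to the result. The theorem asserts that "accepted" and "well-defended" are equivalent when the attack relation is finite and acyclic and $(g,h)$ satisfies a condition $(*)$, recalled in Section 3.

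Their proof rests on a lemma about arguments with a single direct attacker. The two parts of this lemma are proved by mutual induction, with two base cases, two general cases and a preliminary property of the iterates of $g$. Both the lemma and the theorem pass through auxiliary graphs in which an argument keeps only one of its attackers.

Other links between values and extensions have been studied since. Gabbay (2012) and Gabbay and Rodrigues (2014) consider equations on $[0,1]$ for which the arguments of value $1$ form a complete extension. Amgoud, Ben-Naim, Doder, and Vesic (2017) define a max-based semantics, whose unweighted form has $h=\max$ and $g(x)=1/(1+x)$, and Amgoud and Beuselinck (2021) compare the rankings given by different semantics. The idea that the fixpoint of this $g$ separates accepted from rejected arguments belongs to that line of work. For arbitrary $(g,h)$ satisfying $(*)$, we know of no proof other than the original one, and of no earlier correction.

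Under the original hypotheses, we obtain the following results:

- The equivalence cannot be proved as printed, because a well-defended argument need not be accepted (Example 1).
- An argument is well-defended if and only if it is accepted or *tied*, meaning that the value of its best attacker is a fixpoint of $g$ (Theorem 1).
- The printed equivalence therefore holds when no argument has a fixpoint of $g$ as its value. This restriction is necessary if a given pair $(g,h)$ is to satisfy the equivalence on all finite acyclic graphs (Consequences 1 and 2).

The simplification comes from the choice of the induction hypothesis: *the value of an accepted argument is at least the aggregated value of its attackers*. Cayrol and Lagasquie-Schiex deduce this inequality from their lemma, and the comparison of $x$ with $g(x)$ is also theirs. We observe that the inequality can be proved directly by induction, in a single case. The lemma, the mutual induction, the property of the iterates and the auxiliary graphs are then unnecessary.

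Sections 2 and 3 recall the framework and the valuations. Section 4 gives the counterexamples and the theorems, including the companion result on tuples (their Theorem 1). Section 5 concludes. The proofs are in Appendix A and rely on no outside result.

## 2. Dung's (1995) framework without cycles

An *argumentation system* is a pair $\langle\mathcal A,\mathcal R\rangle$, where $\mathcal R$ is a binary relation on the set $\mathcal A$ of arguments. If $B\mathcal RA$, we call $B$ an *attacker* of $A$. In this paper, attackers are always direct. A *leaf* is an argument with no attacker.

**Throughout the paper, $\mathcal R$ is finite and has no cycle.** The *depth* of $A$ is the greatest length of a path ending at $A$. It is finite, and each attacker of $A$ has a smaller depth than $A$.

**Definition 1 (Extensions, following Dung, 1995)** *A set $E\subseteq\mathcal A$ containing no attack between its members is:*

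- admissible *if every attacker of a member of $E$ has an attacker in $E$;*
- *a* preferred extension *if it is admissible and maximal for inclusion with this property;*
- *a* stable extension *if every argument outside $E$ has an attacker in $E$.*

The next property is a special case of Theorem 30 of Dung (1995).

**Property 1 (The unique extension)** *There is exactly one set $E$ such that, for every argument $A$,*
$$A\in E\iff\text{no attacker of $A$ belongs to $E$.}$$
*It is the only stable extension and the only preferred extension.*

We call the members of $E$ *accepted* and the other arguments *not-accepted*. Cayrol and Lagasquie-Schiex distinguish uni-accepted arguments (in all extensions), exi-accepted arguments (in some extension) and cleanly-accepted arguments (in some extension, with no attacker in any). By Property 1, each of these classes is $E$, under either semantics.

## 3. Gradual valuations

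The notions of this section are those of Cayrol and Lagasquie-Schiex (2005). Each valuation gives a strict comparison $\succ$ between arguments, which is used as follows.

**Definition 2 (Well-defended argument)** *An argument $A$ is* well-defended *if it has no attacker $B$ with $B\succ A$.*

### 3.1 Local approach

Let $W$ be a totally ordered set with least element $V_{\rm Min}$. Let $V\subseteq W$ contain $V_{\rm Min}$ and have a greatest element $V_{\rm Max}$.

**Definition 3 (Local valuation)** *Consider two functions:*

- *$h$, from finite sequences of elements of $V$ to $W$, which is symmetric, is non-decreasing in each variable, does not decrease when a term is appended, and satisfies $h()=V_{\rm Min}$ and $h(x)=x$;*
- *$g:W\to V$, which is non-increasing and satisfies $g(V_{\rm Min})=V_{\rm Max}$ and $g(V_{\rm Max})<V_{\rm Max}$.*

*The* local valuation *$v$ is defined by recursion on the depth. If $B_1,\dots,B_n$ $(n\ge0)$ are the attackers of $A$, then*
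$$s(A)=h(v(B_1),\dots,v(B_n)),\qquad v(A)=g(s(A)).$$
*We write $B\succ A$ when $v(B)>v(A)$.*

The conditions on $h$ give $h(x_1,\dots,x_n)\ge h(x_i)=x_i$. Hence
$$B\mathcal RA\ \Longrightarrow\ v(B)\le s(A).\tag{1}$$

The condition in the original theorem is that, for all $x_1,\dots,x_n\in V$,
$$\big(\forall i,\ x_i\le g(x_i)\big)\ \Longrightarrow\ h(x_1,\dots,x_n)\le g(h(x_1,\dots,x_n)).\tag{$*$}$$
For $n=0$ it holds automatically, since it reads $V_{\rm Min}\le V_{\rm Max}$. It also holds for every $g$ when $h=\max$.

### 3.2 Global approach

A *branch* for $A$ is a path from a leaf to $A$, possibly of length $0$. It is a *defence branch* if its length is even, and an *attack branch* otherwise. Every argument has at least one branch.

**Definition 4 (Valuation with tuples)** *The tupled value of a leaf is $[(0,0,\dots),()]$. The tupled value of any other argument consists of the sorted lengths of its defence branches and the sorted lengths of its attack branches, with multiplicities.*

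*Let $d(A)$ and $a(A)$ be the sizes of the first and second tuples. When $(d(A),a(A))\ne(d(B),a(B))$,*
$$A\succ B\iff d(A)\ge d(B)\ \text{ and }\ a(A)\le a(B).$$

When both sizes agree, the comparison is made by a lexicographic rule, which we will not need.

## 4. Accepted versus well-defended arguments

### 4.1 Examples showing that $(*)$ is not sufficient

**Example 1** *Take $V=W=\{0,1,2\}$, $h=\max$, $g(0)=2$ and $g(1)=g(2)=1$. Definition 3 and $(*)$ are satisfied. On the graph*
$$A_1\longrightarrow A_2\longrightarrow A_3\longrightarrow A_4,$$
*the values are $2,1,1,1$ and the extension is $\{A_1,A_3\}$. So $A_4$ is well-defended and not-accepted.*

The gap in the original proof is in its last step. It finds an attacker $B$ of $A$ with $v(A)\le v(B)$, whereas a contradiction requires $v(A)<v(B)$. Requiring a well-defended argument to be strictly better than its attackers would not save the equivalence, because $A_3$ would then refute the other direction.

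Nor is it enough to assume that $g$ is strictly decreasing.

**Example 2** *Take $V=W=\{0,1,2\}$ and $g(x)=2-x$. Let $h()=0$, $h(x)=x$, and $h(x_1,\dots,x_n)=\max(1,x_1,\dots,x_n)$ for $n\ge2$. Condition $(*)$ holds, since $x\le g(x)$ means $x\le1$.*

*Let a leaf $L$ attack $B_1$ and $B_2$, let both of these attack $A$, and let $A$ attack $C$. Then $v(L)=2$, $v(B_1)=v(B_2)=0$ and $v(A)=v(C)=1$. The extension is $\{L,A\}$, yet $C$ is well-defended.*

### 4.2 Compatibility for local valuations

In both examples, the best attacker of the offending argument has a value fixed by $g$. This is the only possible obstruction.

**Definition 5 (Tied argument)** *An argument is* tied *if it has attackers and the greatest of their values is a fixpoint of $g$.*

**Theorem 1** *Let $\mathcal R$ be finite and acyclic, and let $v$ be a local valuation satisfying $(*)$. Under the preferred or the stable semantics, an argument is well-defended if and only if it is accepted or tied.*

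So the original equivalence holds in a given system exactly when all its tied arguments are accepted. Here are two convenient sufficient conditions.

**Consequence 1 (The original equivalence)** *Under the hypotheses of Theorem 1, the accepted arguments are exactly the well-defended ones in each of the following cases:*

1. *no argument has a fixpoint of $g$ as its value;*
2. *$h=\max$ and $g$ is strictly decreasing on $V$.*

The second case covers $h=\max$ with $g(x)=1/(1+x)$. It also covers the three-valued valuation by which Cayrol and Lagasquie-Schiex represent the rooted labellings of Jakobovits and Vermeir (1999). As a requirement on the pair $(g,h)$, the first case cannot be weakened:

**Consequence 2 (The restriction is necessary)** *Fix $(g,h)$ satisfying Definition 3 and $(*)$. The accepted and the well-defended arguments coincide in all finite acyclic systems if and only if no argument of any such system has a fixpoint of $g$ as its value.*

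### 4.3 Compatibility for the valuation with tuples

Call an argument *even* if all its branches are defence branches, and *odd* if all are attack branches. An argument may be neither. The original proof of the companion theorem orders all the arguments along each branch, but only their parity matters.

**Property 2 (Branches of a single parity)** *Let $\mathcal R$ be finite and acyclic. For the valuation with tuples, every even argument is accepted and well-defended, and every odd argument is neither accepted nor well-defended.*

**Theorem 2 (Cayrol & Lagasquie-Schiex, 2005, Theorem 1)** *Let $\mathcal R$ be finite and acyclic. Suppose that there is an argument $A$ such that each leaf has exactly one path to $A$, any two of these paths share only $A$, and every argument lies on one of them. For the valuation with tuples, under the preferred or the stable semantics:*

1. *an argument $B\ne A$ is accepted if and only if it is well-defended;*
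2. *if $A$ is accepted then it is well-defended, and the converse can fail;*
3. *if $A$ is well-defended and has only defence branches, then it is accepted.*

## 5. Conclusion

For finite acyclic attack relations, each of the two compatibility theorems comes down to one observation:

- For a local valuation satisfying $(*)$, every accepted argument $A$ satisfies $s(A)\le v(A)$. This gives the valid direction of the original theorem and shows that the converse can fail only at tied arguments.
- For the valuation with tuples, an argument whose branches all have the same parity receives the same verdict from both methods of selection.

## Appendix A. The proofs

**Proof (of Property 1)** The displayed equivalence defines $E$ uniquely, by recursion on the depth. It says precisely that $E$ is stable, and a stable set is admissible.

It remains to see that $E$ contains every admissible set $F$. Otherwise, take $A\in F\setminus E$ of least depth. It has an attacker $B\in E$, which has an attacker $C\in F$. Then $C\in F\setminus E$, and $C$ has a smaller depth than $A$, a contradiction. $\square$

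**Proof (of Theorem 1)** We show by induction on the depth that
$$s(A)\le v(A)\quad\text{for every accepted }A.\tag{2}$$
Let $A$ be accepted. Any attacker $B$ of $A$ is not-accepted, so it has an accepted attacker $C$. The induction hypothesis and (1) give $s(C)\le v(C)\le s(B)$. Applying $g$, we get
$$v(B)\le g(v(C))\le v(C).\tag{3}$$
In particular $v(B)\le v(C)$, so $g(v(B))\ge g(v(C))\ge v(B)$. Thus the values of the attackers of $A$, if any, satisfy the premise of $(*)$. The conclusion of $(*)$ is $s(A)\le v(A)$, which proves (2).

*An accepted argument $A$ is well-defended.* By (1) and (2), each attacker $B$ satisfies $v(B)\le s(A)\le v(A)$.

*A well-defended, not-accepted argument $B$ is tied.* It has an accepted attacker $C$, and (3) follows from (1) and (2) as above. Since $B$ is well-defended, $v(C)\le v(B)$, so the three terms of (3) are equal. Hence $v(C)$ is a fixpoint of $g$, and no attacker of $B$ has a value above $v(B)=v(C)$.

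*A tied argument $A$ is well-defended.* Let $p=g(p)$ be the greatest value of its attackers. The value $x$ of any attacker satisfies $x\le p=g(p)\le g(x)$. So $(*)$ gives $s(A)\le v(A)$, and we conclude by (1). $\square$

**Proof (of Consequence 1)** In the first case no argument is tied, and Theorem 1 gives the result.

We reduce the second case to the first. Suppose that some argument has a value $p=g(p)$, and take such an argument $A$ of least depth. It is not a leaf, because $g(V_{\rm Max})<V_{\rm Max}$. Its best attacker $B$ satisfies $g(v(B))=v(A)=g(p)$. Since $g$ is injective on $V$, we get $v(B)=p$, contrary to the choice of $A$. $\square$

**Proof (of Consequence 2)** The condition is sufficient by Consequence 1. Conversely, suppose that $v(A)=p=g(p)$ in some system. Add two new arguments $B$ and $C$, with the attacks $A\mathcal RB$ and $B\mathcal RC$. The old values are unchanged, and $v(B)=v(C)=p$. So $B$ and $C$ are both well-defended. They are not both accepted, since $B$ attacks $C$. $\square$

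**Proof (of Property 2)** A branch for an attacker of $X$ extends by one edge to a branch for $X$. So all the attackers of an even argument are odd. An odd argument is not a leaf, so it has an attacker, and this attacker is even. By Property 1 and induction on the depth, even arguments are accepted and odd ones are not.

If $X$ is even and $Y$ is odd, then $d(X)>0=d(Y)$ and $a(X)=0<a(Y)$. Hence $X\succ Y$ and $Y\not\succ X$. So even arguments are well-defended and odd ones are not. $\square$

**Proof (of Theorem 2)** An argument $B\ne A$ has a path to $A$. Two different branches for $B$ would extend to two different paths from leaves to $A$, both containing $B$, which the hypotheses exclude. So $B$ is even or odd, and Property 2 gives item 1.

If $A$ is accepted, its attackers are not-accepted and differ from $A$, so they are odd. Then $A$ is even, hence well-defended. In item 3, $A$ is even by assumption, hence accepted.

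For the failure of the converse in item 2, we use the same kind of graph as Cayrol and Lagasquie-Schiex. Take three branches of lengths $2$, $2$ and $3$ meeting only at $A$. Then $d(A)=2$, while $d(B)\le1$ for each attacker $B$, so $A$ is well-defended. Its attacker on the third branch is even, hence accepted, so $A$ is not-accepted. $\square$

## References

Amgoud, L., Ben-Naim, J., Doder, D., & Vesic, S. (2017). Acceptability semantics for weighted argumentation frameworks. In *Proceedings of IJCAI 2017*.

Amgoud, L., & Beuselinck, V. (2021). Equivalence of semantics in argumentation. In *Proceedings of KR 2021*.

Besnard, P., & Hunter, A. (2001). A logic-based theory of deductive arguments. *Artificial Intelligence, 128*, 203–235.

Cayrol, C., & Lagasquie-Schiex, M.-C. (2005). Graduality in argumentation. *Journal of Artificial Intelligence Research, 23*, 245–297. Also arXiv:1107.0045.

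Dung, P. M. (1995). On the acceptability of arguments and its fundamental role in nonmonotonic reasoning, logic programming and n-person games. *Artificial Intelligence, 77*, 321–357.

Gabbay, D. M. (2012). Equational approach to argumentation networks. *Argument and Computation, 3*(2–3), 87–142.

Gabbay, D. M., & Rodrigues, O. (2014). Equilibrium states in numerical argumentation networks. arXiv:1408.6706.

Jakobovits, H., & Vermeir, D. (1999). Robust semantics for argumentation frameworks. *Journal of Logic and Computation, 9*(2), 215–261.
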